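# Worst-case Strength of Parity Inequalities and Two-Partition Inequalities for the TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans showed, one class at a time, that the comb, clique tree, path, crown and hypohamiltonian inequalities raise the subtour bound of the graphical travelling salesman problem by a factor of at most $\frac43$. We prove this bound, which is tight, for a single class containing all five. It consists of the inequalities that can be certified by a Held–Karp type argument in which a fixed packing of cuts penalizes the cuts crossed an odd number of times.

We also bound two classes defined only by the shape of the left-hand side, with arbitrary nonnegative weights and any valid right-hand side. The factor is at most $\frac54$ when the handles are disjoint and the teeth are disjoint. It is at most $\frac43$ when the handles form a laminar family and the teeth are disjoint and cut into at most two pieces each. For the bipartition inequalities the worst-case factor is exactly $\frac76$.

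## 1 Introduction

Cutting-plane codes for the travelling salesman problem (TSP) start from the subtour relaxation and add valid inequalities to it. Goemans [7] measured what a class of inequalities can contribute by its *strength*, the largest factor by which it can raise the subtour bound. He obtained $\frac{10}{9}$ for combs, $\frac87$ for clique trees, $\frac43$ for path inequalities, and $\frac{11}{10}$ for crown and hypohamiltonian inequalities. Gutekunst and Williamson [9] later added the circlet inequalities, with strength $\frac{11}{10}$.

The $\frac43$ conjecture asserts that no valid inequality has strength above $\frac43$. For arbitrary inequalities, the bound $\frac32$ of Wolsey [21] and of Shmoys and Williamson [19] has been lowered only by very small amounts, first by Karlin, Klein and Oveis Gharan [14]. The conjecture is known when the optimal subtour solution has a special form, see for example Jin et al. [11] and Villa et al. [20]. We follow [7] in restricting the inequality and leaving the subtour solution arbitrary.

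The constants of [7] are sharp, so what can be improved is their scope. Each proof there uses a formula for the right-hand side and a dual solution designed for the class. Our general bounds need neither.

Our first result is that every *parity inequality* has strength at most $\frac43$. This class, defined in Section 3, is described by the way validity is proved. It contains all the classes named above, the star and bipartition inequalities, and inequalities with crossing handles and nested teeth.

Our second result extends the clique tree theorem of [7]. We keep only the two disjointness conditions from the definition of a clique tree. We show that every valid inequality with nonnegative weights on such sets has strength at most $\frac54$.

Table 1 lists the results. The $\frac43$ conjecture itself remains open.

**Table 1: Worst-case strength.**

| Class of inequalities | Strength | Ref. |
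|---|---|---|
| Parity inequalities | $\frac43$ | Thm. 3, Cor. 6 |
| Star, with $k$ teeth | $\frac{k+1}{k}$ | Cor. 6 |
| Bipartition | $\frac76$ | Cor. 6 |
| All valid inequalities with laminar handles and disjoint teeth of at most two pieces | $\le\frac43$ | Thm. 8 |
| All valid inequalities with disjoint handles and disjoint teeth | between $\frac76$ and $\frac54$ | Thm. 9 |

Section 2 fixes notation. Section 3 introduces parity inequalities and bounds their strength. Section 4 treats the individual classes, Section 5 discusses what the bounds mean, and Section 6 lists open questions.

## 2 Background material

We work in the complete graph $(V,E)$ with $|V|\ge3$. For $S\subseteq V$, let $\delta(S)$ and $E(S)$ be the sets of edges with exactly one end and with both ends in $S$. We write $x(F)=\sum_{e\in F}x_e$, and $\chi^F$ for the incidence vector of $F$.

The polyhedron $GTSP$ is the convex hull of the incidence vectors of connected spanning multigraphs with even degrees. The *subtour polyhedron* is
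$$SP=\{x\ge0:\ x(\delta(S))\ge2\ \text{ for all }\emptyset\ne S\subsetneq V\}.$$
The *subtour polytope* $P(V)$ is its face on which every vertex has degree 2. A point of $P(V)$ satisfies $x(E)=|V|$, and $x(E(S))\le|S|-1$ for $\emptyset\neq S\subsetneq V$.

For $a\ge0$, let $LP(a)$ and $OPT(a)$ be the minima of $ax$ over $SP$ and over $GTSP$. The *strength* of a valid inequality $ax\ge b$ is $b/LP(a)$. Suppose that all members of a class have strength at most $\alpha\ge 1$. Then $\alpha x$ satisfies all of them for every $x\in SP$. Adding the whole class to $SP$ therefore raises the minimum of any nonnegative cost function by a factor of at most $\alpha$ (see [7, Theorem 2]).

We call $a\ge0$ a *metric* if it satisfies the triangle inequality. Zero distances are allowed, and the classes of vertices at distance zero are the *cells* of $a$. Nonnegative combinations of cuts are metrics, as are the left-hand sides of inequalities in tight triangular form. We use three facts about a metric $a$.

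- $OPT(a)$ is attained by a Hamiltonian cycle, and $LP(a)$ is attained on $P(V)$ [8].
- Restricting $a$ to a subset $W$ with $|W|\ge3$ increases neither $OPT$ nor $LP$ [19].
- Keeping one vertex of each cell changes neither value. With fewer than three cells the two values are equal, so we assume throughout that there are at least three.

A *cut packing* for $a$ is a vector $y\ge0$, indexed by the nonempty proper subsets of vertices, such that
$$\sum_{S:\,e\in\delta(S)}y_S\le a_e\qquad\text{for every edge }e.$$
These are the feasible solutions of the dual of the subtour program.

## 3 Parity inequalities

Let $W\subseteq V$ with $|W|\ge3$, and let $K=\delta(S_0)$ be a nonempty cut of the complete graph on $W$. A *$K$-tree* is a connected spanning subgraph on $W$ with $|W|$ edges whose unique cycle contains an edge of $K$. Every Hamiltonian cycle on $W$ is a $K$-tree. When $S_0$ is a single vertex, this is a slight variant of the 1-trees of Held and Karp [10].

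For a cut packing $y$ and a $K$-tree $R$, put
$$\mathrm{odd}_y(R)=\sum_{S:\ |R\cap\delta(S)|\text{ odd}}y_S .$$
Any set of edges that repairs the degree parities of $R$ must cross every cut in this sum. Hence $\mathrm{odd}_y(R)$ is a lower bound on the cost of the repair.

**Definition.** Let $a$ be a metric. We call $ax\ge b$ a *parity inequality* if there are $W$ and $K$ as above, a cut packing $y$ for the restriction of $a$ to $W$, and an affine function $\ell$ that is nonnegative on $P(W)$, such that
$$a(R)+\mathrm{odd}_y(R)\ \ge\ b+\ell(\chi^R)\qquad\text{for every $K$-tree }R. \tag{1}$$

The function $\ell$ collects Lagrange multipliers for the constraints of $P(W)$. By linear programming duality, a suitable $\ell$ exists if and only if
$$\mathbf E\,[\,a(R)+\mathrm{odd}_y(R)\,]\ge b\quad\text{for every random $K$-tree $R$ with }\mathbf E\,\chi^R\in P(W). \tag{2}$$
With $y=0$ one obtains only inequalities that are valid for $SP$.

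To bound the strength, we need a random $K$-tree that rarely crosses a small cut an odd number of times. We use maximum entropy sampling, which was brought to the TSP by Asadpour et al. [1] and Oveis Gharan et al. [18]. The first lemma adapts it to $K$-trees by means of determinantal measures (see Lyons [15]). A *Bernoulli sum* is a random variable distributed as a sum of independent $\{0,1\}$-valued variables.

**Lemma 1** *For every $x\in P(W)$ there is a random $K$-tree $R$ with $\mathbf E\,\chi^R=x$ such that $|R\cap F|$ is a Bernoulli sum for every edge set $F$.*

**Proof:**
Let $n=|W|$ and orient the edges arbitrarily. Form a matrix $A$ from the vertex-edge incidence matrix by replacing one row with a vector $g$. This vector is zero outside $K$ and has distinct powers of 2 as its entries on $K$. The signed sum of $g$ around a cycle is nonzero exactly when the cycle meets $K$. The columns indexed by $F$ therefore have rank
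$$r(F)=n-c(F)+\epsilon(F).$$
Here $c(F)$ is the number of components of $(W,F)$, and $\epsilon(F)$ is 1 if some cycle of $F$ meets $K$ and 0 otherwise. In particular, the column bases of $A$ are the $K$-trees.

We check that $x(F)\le r(F)$.

- If $c(F)\ge2$, summing $x(E(S))\le|S|-1$ over the components gives $x(F)\le n-c(F)$.
- If $c(F)=1$ and $\epsilon(F)=1$, then $x(F)\le n=r(F)$.
- If $c(F)=1$ and $\epsilon(F)=0$, then $F$ contains an edge $e\in K$, and $e$ is a bridge of $F$. Thus $x(F)=x(F-e)+x_e\le(n-2)+1$.

The entries of $x$ sum to $n$. By Edmonds' description of the matroid polytope [4], $x$ lies in the convex hull of the $K$-trees.

Assume first that $x$ is any point in the relative interior of this hull. Among the distributions $\mu$ on $K$-trees with mean $x$, minimize
$$\sum_R\mu(R)\log\frac{\mu(R)}{\det(A_R)^2}.$$
Some feasible $\mu$ has full support. So does the minimizer, because $u\log u$ has slope $-\infty$ at $0$. The Lagrange conditions then show that $\mu(R)$ is proportional to $\det(A_R)^2\prod_{e\in R}\lambda_e$ for some $\lambda>0$.

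Let $L_F=\sum_{e\in F}\lambda_eA_eA_e^T$, and let $L$ be the same sum over all edges, which is positive definite. The Cauchy–Binet formula gives
$$\mathbf E\,z^{|R\cap F|}=\frac{\det(L+(z-1)L_F)}{\det L}=\prod_{i=1}^n(1-p_i+p_iz),$$
where the $p_i\in[0,1]$ are the eigenvalues of $L^{-1/2}L_FL^{-1/2}$. This is the generating function of a Bernoulli sum.

If $x$ is on the relative boundary, approach it by relative interior points. Pass to a subsequence along which $\mu$ converges and the vector $(p_i)$ converges for every $F$. The limit has the required properties. $\square$

The second lemma is elementary. For means close to 2, a sharper estimate appears in [13, Corollary 2.17]. We need a bound that is linear in the mean and holds over the whole range.

**Lemma 2** *Let $X$ be a Bernoulli sum that is always at least 1 and has mean $m\ge2$. Then $\Pr[X\text{ is odd}]\le m/3$.*

**Proof:**
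We may assume $m<3$. As $\Pr[X=0]=0$, one of the success probabilities equals 1. Let $p_1,p_2,\ldots$ be the others. Their sum is $q=m-1\in[1,2)$, and
$$\Pr[X\text{ is odd}]=\tfrac12(1+\Pi),\qquad\text{where }\Pi=\prod_i(1-2p_i).$$
We must show that $\Pi\le(2q-1)/3$, and we may assume $\Pi>0$. The number of $p_i$ exceeding $\frac12$ is then even, and it is less than 4.

If there are none, $\Pi\le e^{-2q}<\frac13\le\frac{2q-1}{3}$. If there are two, say $p_1$ and $p_2$, then
$$\Pi\le(2p_1-1)(2p_2-1)\le(p_1+p_2-1)^2\le(q-1)^2\le q-1\le\frac{2q-1}{3}.\qquad\square$$

**Theorem 3** *A parity inequality $ax\ge b$ with cut packing $y$ is valid for $GTSP$ and satisfies*
$$b\ \le\ LP(a)+\min\Big\{\sum_Sy_S,\ \tfrac13LP(a)\Big\}.$$
*In particular, its strength is at most $\frac43$.*

**Proof:**
A Hamiltonian cycle $R$ on $W$ has $\mathrm{odd}_y(R)=0$ and $\ell(\chi^R)\ge0$. By (1) it has $a(R)\ge b$. Hence $OPT(a)\ge b$.

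Let $x$ minimize $ax$ over $P(W)$, so that $ax\le LP(a)$, and take $R$ from Lemma 1. Since $R$ is connected, Lemma 2 applies to each $|R\cap\delta(S)|$, whose mean is $x(\delta(S))\ge 2$. Taking expectations in (1) and using $\ell(x)\ge0$, we get
$$b\ \le\ ax+\sum_Sy_S\min\{1,\tfrac13x(\delta(S))\}.$$
Because $y$ is a cut packing, $\sum_Sy_S\,x(\delta(S))\le ax$. Both bounds follow. $\square$

The choice of distribution matters. An arbitrary decomposition of $x$ into $K$-trees gives the bound $LP(a)+\sum_Sy_S$, which can be as large as $\frac32LP(a)$.

## 4 Strength of TSP inequalities

Except in Subsection 4.2, the inequalities of this section have the form
$$\sum_{i=1}^h\alpha_i\,x(\delta(H_i))+\sum_{j=1}^t\beta_j\,x(\delta(T_j))\ \ge\ b. \tag{3}$$
The *handles* $H_i$ and *teeth* $T_j$ are nonempty proper subsets of $V$, and $\alpha,\beta\ge0$. We write $ax$ for the left-hand side.

A set $S$ *splits* $T$ if $T\cap S$ and $T\setminus S$ are both nonempty. Let $\lceil m\rceil_2$ be the least even integer that is at least $m$. For a $K$-tree $R$, let $m_j(R)$ be the number of components of the subgraph that $R$ induces on $T_j$.

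**Lemma 4** *Let $K=\delta(S_0)$ be a nonempty cut such that $S_0$ splits no tooth. Suppose that every $K$-tree $R$ satisfies*
$$\sum_i\alpha_i\big\lceil|R\cap\delta(H_i)|\big\rceil_2+2\sum_j\beta_j\,m_j(R)\ \ge\ b. \tag{4}$$
*Then (3) is a parity inequality, with the cut packing that puts weight $\alpha_i$ on $H_i$.*

**Proof:**
The cycle of $R$ meets $K$, so $R$ induces a forest on each tooth. Counting degrees gives
$$|R\cap\delta(T_j)|=2m_j(R)+\sum_{v\in T_j}(\deg_R(v)-2).$$
Therefore (4) is the same as (1) with $\ell(x)=\sum_j\beta_j\sum_{v\in T_j}(x(\delta(v))-2)$. This function vanishes on the subtour polytope. $\square$

### 4.1 Star and bipartition inequalities

We call a system of weighted handles and teeth *balanced* if there are index sets $J_1,\ldots,J_h$ such that the following hold.

1. Some nonempty proper subset of $V$ splits no tooth. This is automatic if any two teeth are disjoint or nested.
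2. Each $|J_i|$ is odd, and the teeth $T_j$ with $j\in J_i$ are pairwise disjoint and split by $H_i$.
3. For every $j$ and every partition of $T_j$ into $m$ nonempty parts,
$$\sum\{\alpha_i:\ j\in J_i,\ H_i\cap T_j\text{ is a union of parts}\}\ \le\ (m-1)\beta_j.$$

The handles may cross each other freely. The *balanced inequality* is (3) with
$$b=\sum_i\alpha_i(|J_i|+1)+2\sum_j\beta_j.$$
The conditions abstract the usual counting proof of validity for handle-tooth inequalities. A different unified treatment of validity is given by Naddef and Pochet [17]. Two known families are balanced.

In a *star inequality* (Fleischmann [6]), the handles form a chain. There is an odd number $k\ge3$ of disjoint teeth, each split by every handle. The weight $\beta_j$ is at least the total weight of any collection of handles that have the same intersection with $T_j$. Condition 3 holds because a chain of nonempty proper unions of $m$ parts has at most $m-1$ members.

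Path inequalities [3] are of this form. In the notation of [7], the $i$-th path is a tooth of weight $\frac1{n_i-1}$. Place $B^i_j$ at the point $\frac{j-1}{n_i-1}$ of $[0,1]$, place $A$ at 0 and place $Z$ at 1. Each interval between consecutive occupied points gives a handle, consisting of the vertices to its left and weighted by its length.

In a *bipartition inequality* (Boyd and Cunningham [2]), the handles are disjoint and have weight 1. The teeth are disjoint and none is contained in a handle. Each handle meets an odd number, at least 3, of teeth, and these form $J_i$. A tooth meeting $d$ handles has weight $\frac d{d-1}$ if the handles cover it, and weight 1 otherwise. Combs and clique trees are special cases.

To check condition 3, note that at most $m-1$ handles are counted unless the counted handles cover the tooth. In that case all $d$ are counted and $m\ge d$, so $d\le(m-1)\frac d{d-1}$.

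**Theorem 5** *Every balanced inequality is a parity inequality. Its strength is at most*
$$\min\Big\{\frac43,\ \frac{b}{b-\sum_i\alpha_i}\Big\}.$$

For clique trees and paths, the second term is exactly the bound of Theorems 3 and 5 of [7]. We also obtain the following.

**Corollary 6**

1. *The supremum of the strengths of star inequalities with $k$ teeth is $\frac{k+1}k$.*
2. *The supremum of the strengths of parity inequalities is $\frac43$.*
3. *The largest strength of a bipartition inequality is $\frac76$.*

**Proof of Theorem 5:**
Take $S_0$ from condition 1 and fix a $K$-tree $R$. Let $f_i$ be the number of $j\in J_i$ for which $H_i\cap T_j$ is a union of components of the subgraph induced by $R$ on $T_j$. Each of the other teeth indexed by $J_i$ contains an edge of $R\cap\delta(H_i)$, so $|R\cap\delta(H_i)|\ge|J_i|-f_i$. It follows that
$$\big\lceil|R\cap\delta(H_i)|\big\rceil_2\ \ge\ |J_i|+1-2f_i.$$
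For $f_i\ge1$ this is immediate, and for $f_i=0$ it holds because $|J_i|$ is odd.

Condition 3, applied to the partitions into components, gives $\sum_i\alpha_if_i\le\sum_j\beta_j(m_j(R)-1)$. Together these inequalities give (4). Now apply Lemma 4 and Theorem 3. $\square$

**Proof of Corollary 6:**
A star inequality has $b\ge(k+1)\sum_i\alpha_i$, which gives the upper bound in item 1. Path inequalities with $k$ long paths approach it [7, Theorem 5]. The case $k=3$ and Theorem 3 give item 2.

For item 3, Theorem 5 gives $b\le LP(a)+h$. Put weight 1 on each nonempty set $H_i\cap T_j$. These sets are disjoint, and there are at least $3h$ of them. An edge leaving one of them has coefficient at least 1, and an edge joining two of them has coefficient at least 2. We thus have a cut packing, so $LP(a)\ge6h$ and $b\le\frac76LP(a)$.

For equality, take a $3\times3$ array of vertices, with the rows as teeth and the first and last columns as handles. Here $b=14$. Put $x_e=1$ on consecutive vertices of a row and $x_e=\frac12$ inside each handle. This is a point of $SP$ of value 12. (The example is the 3-regular 3-path inequality, whose strength is noted in [7].) $\square$

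### 4.2 Crown, hypohamiltonian and circlet inequalities

**Theorem 7** *Let $ax\ge b$ be valid, where $a$ is a metric with smallest positive entry $\gamma$. If $b\le LP(a)+\gamma$, then $ax\ge b$ is a parity inequality.*

**Proof:**
Let $W$ contain one vertex of each cell. Let $K=\delta(r)$ for some $r\in W$, and let $y$ put weight $\gamma/2$ on every singleton. We verify (2) by conditioning on whether $R$ is a Hamiltonian cycle. If it is, then $a(R)\ge b$.

If it is not, then $R$ has a leaf and hence at least two vertices of odd degree. So $\mathrm{odd}_y(R)\ge\gamma$. Suppose this event has positive probability, and let $x'$ be the conditional mean of $\chi^R$. All degrees of $x'$ equal 2, since this holds for the overall mean and for Hamiltonian cycles. Moreover $x'(E(S))\le|S|-1$ for every nonempty $S$ avoiding $r$, because the cycle of $R$ passes through $r$. Thus $x'\in P(W)$, and the conditional expectation is at least $LP(a)+\gamma\ge b$. $\square$

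By the computations in [7], a crown inequality has $b-LP(a)=\gamma=2k-2$, and a hypohamiltonian inequality has $b-LP(a)\le\gamma=1$. By [9], a circlet inequality on $n\ge8$ vertices, in tight triangular form, has $b-LP(a)=\gamma=\frac n2-2$.

All three are therefore parity inequalities. This does not change their known strengths. With Theorem 5, it shows that Theorem 3 covers every class in Table 1 of [7].

### 4.3 Laminar handles

From now on the right-hand side is any valid one. A family is *laminar* if any two of its members are disjoint or nested. The *pieces* of a tooth are its maximal subsets that no handle splits.

**Theorem 8** *Suppose that the handles form a laminar family, the teeth are pairwise disjoint, and each tooth has at most two pieces. If (3) is valid, then it is a parity inequality, and so has strength at most $\frac43$.*

**Proof:**
Discard the sets of weight zero and restrict to a set $W$ containing one vertex of each cell. Every tooth now has at most two vertices. Regard the one-vertex teeth as handles, merge repeated handles, and add the missing singletons as handles of weight zero. The remaining teeth form a matching. Let $S_0$ be a tooth, or any single vertex if there are no teeth.

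Let $\mathcal T$ be the tree whose nodes are $W$ and the handles, with each handle joined to the smallest node properly containing it. We identify the vertices with the singleton nodes.

Given a $K$-tree $R$, build a multigraph on the nodes of $\mathcal T$ as follows.

- Keep each edge of $R$ that is a tooth.
- Replace every other edge of $R$ by the path in $\mathcal T$ between its ends.
- For each handle $H$ with $|R\cap\delta(H)|$ odd, add one copy of the tree edge above $H$.

The edges of the last kind form the unique subforest of $\mathcal T$ whose odd-degree nodes are the odd-degree vertices of $R$. Each nontrivial component of this forest contains such a vertex. The multigraph therefore has even degrees, and it is connected apart from isolated nodes. An Euler tour of it enters or leaves the subtree rooted at $H$ exactly $\lceil|R\cap\delta(H)|\rceil_2$ times.

Shortcut this tour to a Hamiltonian cycle $Z$ on $W$ by retaining one occurrence of each vertex. For the two ends of a kept tooth, retain the occurrences at that edge. This is possible because the teeth are disjoint. Then
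$$|Z\cap\delta(H_i)|\le\big\lceil|R\cap\delta(H_i)|\big\rceil_2\qquad\text{and}\qquad|Z\cap\delta(T_j)|\le2m_j(R).$$
Validity gives $a(Z)\ge b$. Hence (4) holds, and Lemma 4 applies on $W$. $\square$

### 4.4 Two-partition inequalities

A *two-partition inequality* is any valid inequality (3) in which the handles are pairwise disjoint and the teeth are pairwise disjoint. Nothing is assumed about how the handles meet the teeth. The class contains the bipartition inequalities, so its worst-case strength is at least $\frac76$.

**Theorem 9** *Every two-partition inequality has strength at most $\frac54$.*

**Proof:**
We show that $OPT(a)\le\frac54LP(a)$. We first round a subtour solution, without loss, to an integral structure called a plan. We then turn a cheapest plan into a tour.

*Step 1: a bipartite graph.* Write $w_U$ for the weight of a handle or tooth $U$. Discard the sets of weight zero and keep one vertex of each cell. A singleton set contributes $2w_U$ to both $OPT$ and $LP$, so we may change its weight to zero. Add singleton handles and teeth of weight zero until both families partition $V$.

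A handle and a tooth now share at most one vertex. The sets are thus the *nodes* of a simple bipartite graph $B$, in which each $p\in V$ is an edge joining its handle to its tooth.

*Step 2: a lower bound on $LP(a)$.* Let $x\in P(V)$ be optimal. For $p\in U$, put $i_U(p)=\sum_{q\in U-p}x_{pq}$. The two values attached to $p$ sum to at most 2. Call the set with the larger value the *home* of $p$, breaking ties arbitrarily, and let $z_p\in[0,1]$ be the smaller value.

Let $M_U$ be the set of vertices whose home is $U$. Then
$$x(\delta(U))=2\sum_{p\in U\setminus M_U}(1-z_p)+D_U,\qquad\text{where}\quad D_U=\sum_{p\in M_U}(2-i_U(p))+\sum_{p\in U\setminus M_U}z_p.$$
We have $D_U\ge z(U)$. If $M_U\ne\emptyset$, we also have $D_U\ge x(\delta(M_U))\ge2$. Writing $[\cdot]$ for an indicator, we conclude that $\frac12w_Ux(\delta(U))$ is at least
$$\phi_U(z)=w_U\Big(\sum_{p\in U\setminus M_U}(1-z_p)+\max\big\{\tfrac12z(U),\,[M_U\ne\emptyset]\big\}\Big).$$

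We modify $\phi_U$ for one kind of set. Call $U$ *short* if $|U|=2$ and $M_U=\emptyset$. Write $U=\{p,q\}$, where the home $U_q$ of $q$ is no heavier than the home of $p$. Define
$$\lambda_q=\tfrac12\min\{w_U,w_{U_q}\},\qquad\lambda_p=w_U-\lambda_q,\qquad\phi_U(z)=2w_U-\lambda_pz_p-\lambda_qz_q.$$
A vertex lies in at most one short set, so $\lambda$ is well defined. Since $z_p=z_q=x_{pq}$, the new $\phi_U(z)$ equals $\frac12w_Ux(\delta(U))$. Hence $\sum_U\phi_U(z)\le\frac12LP(a)$.

Consider the polytope of all $z'\in[0,1]^V$ with $\lfloor z(U)\rfloor\le z'(U)\le\lceil z(U)\rceil$ for every $U$. It is integral because $B$ is bipartite, and each $\phi_U$ is affine on it. So some $\{0,1\}$-vector $z'$ satisfies $\sum_U\phi_U(z')\le\frac12LP(a)$.

*Step 3: plans.* A *plan* consists of a set $C\subseteq V$ of *connectors*, viewed as a subgraph of $B$, and an *owner* for every other vertex. The owner must be one of the two sets containing the vertex, and it must not be short.

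Let $d_U=|C\cap U|$, and let $f_U$ be the number of vertices of $U$ owned by their other set. Let $o_U=1$ if $M_U\ne\emptyset$ or $U$ owns a vertex, and $o_U=0$ otherwise. The cost of the plan is $\sum_Uc_U$, where
$$c_U=\begin{cases}2w_U-\lambda(C\cap U)&\text{if $U$ is short,}\\ w_U\big(f_U+\max\{d_U/2,\,o_U\}\big)&\text{otherwise.}\end{cases}$$
Taking the support of $z'$ as $C$ and the homes as owners gives a plan of cost at most $\frac12LP(a)$.

Call $U$ a *stub* if it is short and $d_U=1$. Call it a *branch node* if $d_U\ge3$. We claim that some plan of minimum cost has the following properties.

- (a) If the connector $p$ joins a stub $U$ to $U'$, then $\lambda_p\le\frac12\min\{w_U,w_{U'}\}$.
- (b) No connector joins a branch node to another branch node or to a stub.
- (c) If a connector joins a branch node $U$ to $U'$, then $w_{U'}\ge\frac12w_U$.

Start from any plan of minimum cost. In the notation of Step 2, (a) can fail only if $p\in C$, $q\notin C$ and $\lambda_q=\frac12w_{U_q}$. In that case make $q$ a connector. This saves $\lambda_q$ at $U$, costs at most $\frac12w_{U_q}$ at $U_q$, and affects no other short set. Repeating this, we obtain (a).

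Next, let a connector $p$ join a branch node $U$ to $U'$. Consider removing $p$ from $C$ and making $U$ its owner. This saves $\frac12w_U$ at $U$. At $U'$ it costs $\frac12w_{U'}$ if $U'$ is a branch node, $\lambda_p$ if $U'$ is short, and at most $w_{U'}$ in all cases.

So the move does not increase the cost if $U'$ is a stub, or if $U'$ is a branch node no heavier than $U$. Such moves shrink $C$ and create no stubs. Repeating them gives (b) and preserves (a). The plan still has minimum cost, so no further move is profitable. This is (c).

*Step 4: a tour.* Consider the components of $C$ that have at least one edge. If such a component has nodes of odd degree, decompose it into trails so that each odd node is an end of exactly one trail and no other node is an end. Otherwise call the component *Eulerian*, and take one Euler trail that starts and ends at its lightest node. Add a trivial trail for each node that owns a vertex and has $d_U=0$.

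List the connectors along each trail, inserting the vertices owned by $U$ at one occurrence of $U$. Concatenate all the lists into a Hamiltonian cycle.

Each occurrence of $U$ on a trail gives a block of consecutive vertices of $U$, and these blocks cover all but $f_U$ vertices of $U$. The cycle therefore enters $U$ at most
$$v_U=f_U+\max\{\lceil d_U/2\rceil,\,o_U\}$$
times, or once more if $U$ is the starting node of an Eulerian component. With the *excess* $e_U=w_Uv_U-c_U$, we get
$$\tfrac12OPT(a)\ \le\ \sum_Uc_U+\sum_Ue_U+\sum_{Q\text{ Eulerian}}\ \min_{U\in Q}w_U. \tag{5}$$
The excess is zero if $d_U$ is even, or if $d_U=o_U=1$. It is $\lambda_p$ for a stub with connector $p$. It is $\frac12w_U$ in the remaining cases.

*Step 5: charging.* We show that the last two sums in (5) total at most $\frac14\sum_Uc_U$.

An Eulerian component has no excess. Since $B$ is simple and bipartite, the component has at least four nodes, and each has $c_U\ge w_U$. Its term in (5) is thus at most a quarter of its cost.

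In the other components we redistribute the costs. Every node $U$ that has $d_U\in\{1,2\}$ and is not a stub sends $\frac12w_U$ along each of its connectors to the node at the other end. We check that every node is left with at least $4e_U$.

- A node with $d_U=2$, or with $d_U=o_U=1$, has $c_U\ge w_U$. It sends at most $w_U$ and has no excess.
- Suppose $d_U=1$, $o_U=0$ and $U$ is not short. Then $|U|\ne2$. If $|U|=1$, then $w_U=0$. Otherwise $f_U\ge2$ and $c_U\ge\frac52w_U$, so $U$ keeps at least $2w_U=4e_U$.
- A stub with connector $p$ has $c_U=2w_U-\lambda_p\ge3\lambda_p$ by (a). Its neighbour is the home of $p$, so it is not short, and by (b) it is not a branch node. By (a), the stub receives at least $\lambda_p$.
- A branch node has $c_U\ge\frac32w_U$. By (b) and (c), it receives at least $\frac14w_U$ along each of at least three connectors. It is left with at least $\frac94w_U\ge4e_U$.

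Hence $\frac12OPT(a)\le\frac54\sum_Uc_U\le\frac58LP(a)$. $\square$

## 5 Interpretation

1. Suppose that all parity inequalities and all two-partition inequalities are added to $SP$ at once. For every nonnegative cost function, the resulting bound is at most $\frac43$ times the subtour bound. This covers any facets of these kinds that have yet to be described.

2. By the theorem of Edmonds and Johnson [5], the maximum of $\mathrm{odd}_y(R)$ over cut packings equals the minimum cost of repairing the degree parities of $R$. So, for a metric $a$ and $W=V$,
$$OPT(a)=\min_R\,\max_y\ \big(a(R)+\mathrm{odd}_y(R)\big).$$
The $\frac43$ conjecture bounds this quantity by $\frac43LP(a)$. Theorem 3 proves that bound when $y$ is chosen before $R$, even if Lagrange multipliers are allowed. In a counterexample, no single cut packing could certify the length of the optimal tour in this way.

3. An inequality of the form (3) can have strength above $\frac54$ only if two of its handles or two of its teeth overlap. Take as costs the coefficients of a $p$-regular 3-path inequality, and let $p$ grow. In the limit, the bipartition inequalities close at most $\frac{1/6}{1/3}=\frac12$ of the gap between $LP$ and $OPT$. All two-partition inequalities together close at most $\frac34$ of it.

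## 6 Concluding remarks

We have not determined the worst-case strength of two-partition inequalities, and we know of no example above $\frac76$. The proof of Theorem 9 uses, besides the degree constraints, only one subtour constraint per set. In particular it does nothing to exclude Eulerian components on four nodes.

It would be interesting to remove the limit of two pieces from Theorem 8. The resulting class would contain both the path inequalities and the two-partition inequalities. We also have not determined whether every binested inequality [16] is a parity inequality.

Finally, letting the cut packing depend on the tree will require more than maximum entropy sampling. Jin, Klein and Williamson [12] give instances on which a maximum entropy tree with an optimal parity correction costs, in expectation, at least $\frac{11}8-o(1)$ times the optimum.
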